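# ON THE TRUE RADII OF CONVERGENCE OF NEWTON'S METHOD AND A TWO-STEP NEWTON-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho_N$ and $\rho_T$ be the radii of the largest balls about a simple solution on which Newton's method (NM) and the two-step method with frozen derivative (NTM) converge, for one and the same equation. For a real scalar equation with $p$-Hölder derivative, we prove that $\rho_N$ is at least a constant times $\rho_T^{2/(3+2p)}$ when $\rho_T$ is large. The exponent is optimal, and we find the best asymptotic constant for all values of the Hölder and center-Hölder constants. If the normalized derivative is $L$-Lipschitz and the domain contains the ball of radius $r=2/(3L)$, we obtain the sharp inequality $\rho_N^5\ge r^3\rho_T^2$. Examples show that neither method's global convergence implies the other's in real dimension at least two, and that on the line the implication goes only from (NTM) to (NM). For holomorphic functions of one variable, the two radii agree up to an absolute factor.

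*2020 Mathematics Subject Classification.* 65H05, 65J15, 49M15, 30D45.

*Key words and phrases.* Newton's method, Newton-type method, radius of convergence, Hölder continuity, extraneous fixed point, sharp inequality.

## 1. INTRODUCTION

This study compares two iterations for computing a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Here $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ is Fréchet-differentiable, $\mathcal X$ and $\mathcal Y$ are Banach spaces, $\mathcal D$ is open and convex, and $F'(x^*)$ is invertible. We write $U(x,R)$ for the open ball with center $x$ and radius $R$.

Newton's method (NM) is

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x). \tag{1.2}$$

Using each derivative twice gives the Newton-type method (NTM), which goes back to Traub [10]:

$$x_{n+1}=T(x_n),\qquad T(x)=N(x)-F'(x)^{-1}F(N(x)). \tag{1.3}$$

Their local theory rests on the conditions

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^p\qquad(x,y\in\mathcal D), \tag{1.4}$$

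$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|^p\qquad(x\in\mathcal D), \tag{1.5}$$

where $0<p\le1$ and $0<L_0\le L$. For $p=1$, Rheinboldt [8] and Traub and Woźniakowski [11] proved that (NM) converges from every point of $U(x^*,r)$, where

$$r=\frac{2}{3L}, \tag{1.6}$$

provided that this ball lies in $\mathcal D$. Argyros [1] enlarged $r$ to $2/(2L_0+L)$, and Ferreira [6] gave optimal radii under majorant conditions. Argyros and Hilout [2] obtained a radius for (NTM) under (1.4) and (1.5) and compared it with the radius for (NM). In each of their examples the radius for (NTM) is the smaller one. Further sufficient conditions for two-step methods appear in [7].

These radii are guarantees for a whole class of operators, so comparing them does not tell us how the two methods compare on a given equation. That question has been explored through computed basins of attraction [9] and, for complex polynomials, through the topology of the basins [4]. We know of no earlier inequality between the actual radii.

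We say that a method *converges from* $x_0$ if all points that it generates lie in $\mathcal D$, all required inverses exist, and $x_n\to x^*$. Its *true radius* is the supremum of all $R$ such that it converges from every point of $U(x^*,R)$. We denote the true radii of (NM) and (NTM) by $\rho_N$ and $\rho_T$. They may be infinite, and the iterates may leave the ball.

For real scalar equations, the comparison in [2] suggests that $\rho_T\le\rho_N$. This is false, even up to a constant factor. What holds instead, under (1.4) with $p=1$ and $U(x^*,r)\subseteq\mathcal D\subseteq\mathbb R$, is

$$\rho_N\ \ge\ r^{3/5}\rho_T^{2/5}. \tag{1.7}$$

Neither the exponent $2/5$ nor the factor $1$ on the right can be increased. For general $p$ the exponent is $2/(3+2p)$, and we determine the best asymptotic constant for all $p$, $L_0$ and $L$.

Section 2 proves these results and a counterpart for holomorphic functions. Section 3 shows that equality occurs in (1.7), that the roles of the methods cannot be exchanged, and that no such bound survives in two or more real dimensions.

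## 2. COMPARISON ANALYSIS OF (NTM) AND (NM)

We begin with some constants and functions. Put

$$c=\frac{L}{L_0},\qquad \gamma=\min\{c,2+p\},\qquad s=\Big(\frac{1+p}{1+2p}\Big)^{1/p},\qquad \ell=sL_0^{-1/p},$$

$$\varphi(x)=x-\frac{x^{1+p}}{1+p},\qquad k=\frac{\varphi(s)}{\sqrt s}=\frac{2p}{1+p}\,s^{1/2+p}. \tag{2.1}$$

For $0\le\theta\le1$, let

$$w(\theta)=\int_\theta^1\min\{c(v-\theta)^p,\ c(1-v)^p,\ v^p\}\,dv,\qquad \kappa=\max_{0\le\theta\le1}\sqrt\theta\,w(\theta). \tag{2.2}$$

The maximum is positive and is attained in $(0,1)$.

Up to Remark 2.6 we take $\mathcal X=\mathcal Y=\mathbb R$ and assume (1.4) and (1.5). Replacing $F$ by

$$x\mapsto L_0^{1/p}F'(x^*)^{-1}F(x^*+L_0^{-1/p}x)$$

multiplies $\rho_N$, $\rho_T$ and $\ell$ by $L_0^{1/p}$. In the lemmas and proofs we therefore assume

$$x^*=0,\qquad F'(0)=1,\qquad L_0=1,\qquad L=c,\qquad \ell=s. \tag{2.3}$$

The reflection $F(x)\mapsto-F(-x)$ preserves the hypotheses and both radii. In the three lemmas, $R$ is a finite number with $0<R\le\rho_T$, and $I=(-R,R)$.

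The first lemma uses the fact that $I$ contains no extraneous fixed point of $T$, in the sense of [12].

**Lemma 2.1.** *We have $F'>0$ on $I$. Moreover:*

(a) *$F(N(x))/F(x)>-1$ for all $x\in I\setminus\{0\}$.*

(b) *If $x,u\in I$ have opposite signs and $|F(u)|\ge|F(x)|$, then $N(x)$ lies strictly between $u$ and $x$.*

*Proof.* Since (NTM) is defined on $I$, we have $I\subseteq\mathcal D$ and $N(I)\subseteq\mathcal D$, and $F'$ has no zero in $I$. Hence $F'>0$ on $I$. By (1.3),

$$T(x)=x-\frac{F(x)+F(N(x))}{F'(x)}. \tag{2.4}$$

The only fixed point of $T$ in $I$ is $0$. Thus the continuous function $F(N(x))/F(x)$ omits the value $-1$ on $(-R,0)$ and on $(0,R)$. It tends to $0$ as $x\to0$, because $N(x)=o(x)$. This proves (a).

For (b), we may assume by reflection that $u<0<x$. Then $N(x)<x$. If $N(x)\le u$, then, since $N(0)=0$, some $z\in(0,x]$ satisfies $N(z)=u$. This gives $F(N(z))/F(z)\le-1$, contrary to (a). □

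Next we show that (NM) can fail only by making a long jump.

**Lemma 2.2.** *If $\rho_N<R$, then, after a reflection if necessary, there is a point $\xi$ with*

$$0<\xi\le\rho_N,\qquad N(\xi)\le-R. \tag{2.5}$$

*Proof.* Since $N(x)<x$ on $(0,R)$, it suffices to find $\xi$ with $|\xi|\le\rho_N$ and $|N(\xi)|\ge R$. Suppose that there is none. By continuity, $N([-\rho,\rho])\subset I$ for some $\rho\in(\rho_N,R)$. By reflection we may assume $|F(-\rho)|\le F(\rho)$. Set

$$\mu=\min\Big\{-\rho,\ \min_{[0,\rho]}N\Big\},\qquad J=[\mu,\rho]\subset I.$$

This assumption and Lemma 2.1(a) give $|F(\mu)|\le F(\rho)$.

For $x\in[0,\rho]$ we have $\mu\le N(x)\le x$. For $x\in[\mu,0)$, Lemma 2.1(b) with $u=\rho$ gives $x<N(x)<\rho$. Hence $N(J)\subseteq J$.

For $x\in J\setminus\{0\}$ we have $F(N(x))/F(x)<1$, because $F$ increases on $J$ and $x-N(x)$ has the sign of $x$. Together with Lemma 2.1(a), this yields $|F(N(x))|<|F(x)|$. So $|F(x_n)|$ decreases to a limit along every orbit of $N$ in $J$. Any accumulation point $z$ of the orbit satisfies $|F(N(z))|=|F(z)|$, whence $z=0$.

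Thus (NM) converges from every point of $J\supseteq[-\rho,\rho]$, contradicting $\rho>\rho_N$. □

The third lemma shows that $F$ must be large at a point where such a jump occurs. We write $t_+=\max\{t,0\}$.

**Lemma 2.3.** *Let $0<\xi<R$ and $N(\xi)\le-R$. Then, for every $\alpha$ with $s\le\alpha<R$,*

$$\frac{R+\alpha}{F(\xi)}\le\frac{2\sqrt\alpha}{k}+\frac{(\xi-\alpha)_+}{F(\alpha)}. \tag{2.6}$$

*Proof.* Let $H=\sup_{-R<u<0}|F(u)|$. Lemma 2.1(b) with $x=\xi$ shows that $H\le F(\xi)$. For $0<\eta<H$, define $a(\eta)\in(0,\xi)$ and $b(\eta)\in(0,R)$ by

$$F(a(\eta))=\eta=-F(-b(\eta)).$$

These functions are increasing and continuously differentiable, and $b(\eta)\to R$ as $\eta\to H$. Since $N(a)=a-\eta a'$ and $N(-b)=-b+\eta b'$, Lemma 2.1(b) gives

$$\eta a'<a+b,\qquad \eta b'<a+b. \tag{2.7}$$

Put $\eta_0=\varphi(s)=k\sqrt s$. From $F'(x)\ge1-|x|^p$ we get $|F(\pm s)|\ge\eta_0$. Hence $\eta_0<H$ and $a(\eta_0),b(\eta_0)\le s$.

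By (2.7), the function $(a+b)/\eta^2$ decreases, so $a+b\le2\eta^2/k^2$ on $[\eta_0,H)$. Using (2.7) again, we get $b'<2\eta/k^2$ there. Integration yields

$$b(\eta)\le\eta^2/k^2\qquad(\eta_0\le\eta<H).$$

In particular $R\le H^2/k^2$. The number $\eta_1=k\sqrt\alpha$ therefore lies in $[\eta_0,H)$, and $b(\eta_1)\le\alpha$.

Finally, (2.7) gives

$$\Big(\frac{b+\alpha}{\eta}\Big)'<\frac{a-\alpha}{\eta^2}.$$

The numerator on the right is nonpositive for $\eta\le F(\alpha)$ and never exceeds $(\xi-\alpha)_+$. Integrating from $\eta_1$ to $H$, we obtain

$$\frac{R+\alpha}{H}\le\frac{2\alpha}{\eta_1}+(\xi-\alpha)_+\int_{F(\alpha)}^\infty\frac{d\eta}{\eta^2}.$$

Since $H\le F(\xi)$, this implies (2.6). □

We can now compare the true radii.

**Theorem 2.4.** *Let $\mathcal X=\mathcal Y=\mathbb R$, and let $F$ satisfy (1.4) and (1.5) at a simple zero $x^*$. Then*

$$\frac{\rho_T}{\ell}\le\frac{\gamma}{p}\,\max\Big\{1,\frac{\rho_N}{\ell}\Big\}^{3/2+p}. \tag{2.8}$$

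*In particular, if $p=1$ and $U(x^*,r)\subseteq\mathcal D$ with $r=2/(3L)$, then*

$$\rho_N^5\ge r^3\rho_T^2. \tag{2.9}$$

*Proof.* Assume (2.3), and put $\alpha=\max\{s,\rho_N\}$. Since $\gamma/p\ge1$, there is nothing to prove if $\rho_T\le\alpha$. Otherwise, take a finite $R$ with $\alpha<R\le\rho_T$, and take $\xi$ from Lemma 2.2. As $\xi\le\alpha$, Lemma 2.3 gives

$$\frac{F(\xi)}{R+\xi}\ge\frac{k}{2\sqrt\alpha}.$$

The inequality $N(\xi)\le-R$ says that $F'(\xi)\le F(\xi)/(R+\xi)$. Consequently,

$$\frac{kR}{2\sqrt\alpha}\le\frac{R\,F(\xi)}{R+\xi}\le F(\xi)-\xi F'(\xi)=\int_0^\xi\big(F'(u)-F'(\xi)\big)\,du\le\frac{\gamma\,\alpha^{1+p}}{1+p}.$$

The last step bounds the integrand either by $c(\xi-u)^p$ or by $u^p+\xi^p$. By (2.1), this reads $R/s\le(\gamma/p)(\alpha/s)^{3/2+p}$. Letting $R\to\rho_T$ proves (2.8).

For (2.9), we may take $L_0=L$, so that $\gamma=1$ and $\ell=r$. The result of [8], [11] quoted in Section 1 gives $\rho_N\ge r$, and (2.8) becomes (2.9). □

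The next theorem shows that the exponent in (2.8) is always optimal and identifies the best constant for large radii. Its construction starts from the classical function $\operatorname{sign}(x)\sqrt{|x|}$, for which $N(x)=-x$.

**Theorem 2.5.** *Fix $p\in(0,1]$ and $0<L_0\le L$. Let $\Psi(\rho)$ be the supremum of $\rho_T$ over all real scalar equations that satisfy (1.4), (1.5) and $\rho_N\le\rho$. Then*

$$\lim_{\rho\to\infty}\frac{\Psi(\rho)/\ell}{(\rho/\ell)^{3/2+p}}=C(p,c):=\frac{1+p}{p}\,\kappa. \tag{2.10}$$

*The limit is unchanged if we admit only functions $F:\mathbb R\to\mathbb R$ with $\inf F'>0$.*

*Proof.* Under (2.3), and in view of (2.1), we must show that $\Psi(\rho)/\rho^{3/2+p}\to2\kappa/k$.

*Step 1: the upper bound.* Fix $\varepsilon\in(0,1)$, and let $\rho\ge1/\varepsilon$. Take $F$ with $\rho_N\le\rho$, and put $R=\rho_T$, which is finite by Theorem 2.4. Since $\rho^{1+p}=o(\rho^{3/2+p})$, we may assume $R>2\rho^{1+p}$.

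Take $\xi$ from Lemma 2.2. By (1.5) we have $F(\xi)\le2\rho^{1+p}$, so

$$F'(\xi)\le F(\xi)/R\le1.$$

Let $t$ be the largest point of $[0,\xi]$ with $F(t)\le\rho$, and put $\alpha=\max\{t,s\}$. Either $\alpha\ge\xi$ or $F(\alpha)\ge\rho$. In both cases the last term of (2.6) is at most $1$, and therefore

$$R\le\Big(\frac{2\sqrt\alpha}{k}+1\Big)F(\xi). \tag{2.11}$$

There is $\beta\in[0,t]$ with $t\le\beta+\varepsilon\rho$ and $F'(\beta)\le1/\varepsilon$. Indeed, if $t\le\varepsilon\rho$ we take $\beta=0$, and otherwise we apply the mean value theorem on $[t-\varepsilon\rho,t]$. Comparing $F'(u)$ with $F'(\beta)$, $F'(\xi)$ and $F'(0)$, we find

$$F'(u)\le\frac1\varepsilon+\min\{c(u-\beta)^p,\ c(\rho-u)^p,\ u^p\}\qquad(\beta\le u\le\xi).$$

Put $\theta=\beta/\rho$. Since $F(\beta)\le\rho$, integration gives $F(\xi)\le\rho^{1+p}w(\theta)+2\rho/\varepsilon$. Also $\alpha\le(\theta+\varepsilon)\rho$, because $s<1\le\varepsilon\rho$. Insert these bounds in (2.11), and use $w\le1$ and $\sqrt{\theta+\varepsilon}\le\sqrt\theta+\sqrt\varepsilon$. The result is

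$$\limsup_{\rho\to\infty}\frac{\Psi(\rho)}{\rho^{3/2+p}}\le\frac2k\,(\kappa+\sqrt\varepsilon).$$

Now let $\varepsilon\to0$.

*Step 2: a nearly extremal function.* Let $\theta\in(0,1)$ attain the maximum in (2.2). From here on, $\rho$ is sufficiently large. Put

$$\alpha=\theta\rho,\qquad \nu=\frac12+\frac1\rho,\qquad d=\Big(\frac1\nu-1\Big)\alpha,\qquad s_\nu=\Big(\frac{(1-\nu)(1+p)}{1+p-\nu}\Big)^{1/p}.$$

Then $s_\nu<1<d<\alpha$ and $s_\nu\varphi'(s_\nu)=\nu\varphi(s_\nu)$. Let $G$ be the odd $C^1$ function given by

$$G(x)=\begin{cases}\varphi(x),&0\le x\le s_\nu,\\ \varphi(s_\nu)(x/s_\nu)^\nu,&s_\nu\le x\le\alpha,\\ \sigma(x+d),&x\ge\alpha,\end{cases}\qquad \sigma=\nu\,\varphi(s_\nu)\,s_\nu^{-\nu}\alpha^{\nu-1}.$$

On $[0,\infty)$ this function is concave, and

$$\sigma\le G'(x)\le1,\qquad \nu G(x)\le xG'(x)\le G(x),\qquad G(x)\le\sigma(x+d). \tag{2.12}$$

On the middle piece,

$$x|G''(x)|=(1-\nu)G'(x)\le(1-\nu)(1-s_\nu^p)=\frac{\nu p}{1+p}\,s_\nu^p\le p\,x^p.$$

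Thus $|G''(x)|\le px^{p-1}$ on all three pieces. It follows that

$$|G'(x)-G'(y)|\le\big||x|^p-|y|^p\big|\le|x-y|^p\qquad(x,y\in\mathbb R). \tag{2.13}$$

We now raise the derivative on $(\alpha,\rho)$ and lower it far to the left. Set

$$h(x)=\min\{c(x-\alpha)_+^p,\ c(\rho-x)_+^p,\ |x|^p\},\qquad W=\int_{\mathbb R}h=\rho^{1+p}w(\theta),$$

$$R=d+\frac W\sigma,\qquad g(x)=\frac\sigma2\min\{1,(1-R-x)_+\},$$

and define $F$ on $\mathbb R$ by $F(0)=0$ and $F'=G'+h-g$.

As $\rho\to\infty$, we have $s_\nu\to s$ and $\alpha^{1/\rho}\to1$. Hence $\sigma\sim k/(2\sqrt\alpha)$, and

$$R\sim\frac{2\kappa}{k}\,\rho^{3/2+p}. \tag{2.14}$$

We may therefore assume that

$$R-1>\rho,\qquad (R-1-\alpha)^p\ge1+\rho^p,\qquad W\ge1+\rho^p. \tag{2.15}$$

Note also that $\sigma/2\le F'\le1+\rho^p$.

*Step 3: the Hölder conditions.* For $x\ge1-R$ we have

$$1-|x|^p\le G'(x)\le F'(x)\le1+|x|^p.$$

For $x<1-R$ we have $0<F'(x)\le1\le|x|^p$. So (1.5) holds with $L_0=1$.

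The functions $G'-\sigma$ and $h$ are nonnegative and are never both positive. Their sum $P$ thus equals their maximum, so it is $p$-Hölder with constant $c$. The function $g$ is $p$-Hölder with constant $1$, and $F'=\sigma+P-g$.

Let $x<y$. If $x\ge1-R$, then $g$ vanishes at both points. If $y\le-\alpha$, then $P$ vanishes at both points. In the remaining case, (2.15) gives $|F'(x)-F'(y)|\le1+\rho^p\le|x-y|^p$. So (1.4) holds with $L=c$.

*Step 4: (NM) fails from $\rho$.* We have $F=G$ on $[1-R,\alpha]$, and

$$F(x)=\sigma(x+R)\quad(x\ge\rho),\qquad F(-R)=-\sigma\big(R+d-\tfrac14\big),\qquad F'(-R)=\frac\sigma2. \tag{2.16}$$

Hence $N(x)=-R$ for all $x\ge\rho$, while $N(-R)=R+2d-\frac12\ge\rho$. The orbit of $\rho$ falls into a cycle of period two, so $\rho_N\le\rho$.

*Step 5: (NTM) converges from every point of $[1-R,\infty)$.* We consider four ranges of starting points.

(i) Let $0<x\le\alpha$. By (2.12), $N(x)=-v$ with $0\le v\le(1/\nu-1)x<x$. The function $u\mapsto G(u)/G'(x)-u$ is nondecreasing on $[0,x]$. Its values at $0$, $v$ and $x$ are $0$, $T(x)$ and $v$, respectively. By oddness,

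$$|T(x)|\le|N(x)|\le(1/\nu-1)|x|\qquad(|x|\le\alpha). \tag{2.17}$$

So (NTM) converges from every point of $[-\alpha,\alpha]$.

(ii) On $[1-R,-\alpha]$ the function $F$ is affine. There $T(x)=T(-\alpha)\in[-\alpha,\alpha]$.

(iii) For $x\ge\rho$, (2.16) gives $T(x)=d-\frac14\in[-\alpha,\alpha]$.

(iv) Let $\alpha<x<\rho$ and $y=N(x)$. We claim that

$$1-R\le T(x)<x. \tag{2.18}$$

Since $F'(x)\ge\sigma$ and $0<F(x)\le\sigma(x+R)$, we have $-R\le y<x$. If $y\ge0$, then $0\le F(y)/F'(x)\le x-y$. Hence $-\rho<2y-x\le T(x)\le y$, and (2.18) holds.

If $y<0$, then (2.12) gives

$$T(x)=y+\frac{|F(y)|}{F'(x)}\le y+\frac{G(|y|)}{\sigma}\le d<x.$$

The lower bound in (2.18) is then clear if $y\ge1-R$. If $y<1-R$, we have $|F(y)|\ge\sigma(R-1+d)\ge W$. By (2.15), $T(x)\ge-R+W/(1+\rho^p)\ge1-R$. This proves (2.18).

An orbit that stayed in $(\alpha,\rho)$ would decrease to a fixed point of $T$ in $[\alpha,\rho)$. By (2.17) and (2.18) there is none. So the orbit enters $[1-R,\alpha]$, where (i) and (ii) apply.

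We conclude that $\rho_T\ge R-1$. Together with (2.14) and Step 1, this proves the theorem. □

**Remark 2.6.** (a) Read as a lower bound, Theorem 2.5 says that

$$\rho_N\ge(1-o(1))\,\ell\,\Big(\frac{\rho_T}{C(p,c)\,\ell}\Big)^{2/(3+2p)}\qquad(\rho_T\to\infty)$$

uniformly over the class, and that this is best possible. In particular, $\rho_T/\rho_N$ is unbounded for every fixed choice of $p$, $L_0$ and $L$.

(b) Lemmas 2.1 and 2.2 need only the continuity of $F'$. Since $N$ is bounded on compact subsets of $I$, they show that $\rho_T=\infty$ implies $\rho_N=\infty$ for every $F\in C^1(\mathbb R)$.

(c) Suppose that each derivative is used $m$ times, with $m$ even. If $F(x)+F(N(x))=0$, the inner steps alternate between $N(x)$ and $x$, so $x$ is again a fixed point. Hence the three lemmas and Theorem 2.4 hold, with the same constants, for the true radius of each of these methods.

For holomorphic functions the two radii are much closer. To prove this we use the following theorem of Bergweiler [3], which sharpens a result of Essén and Wu [5].

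> A family of holomorphic functions on a plane domain is normal if there is $\varepsilon>0$ such that $|(f\circ f)'(z)|\le4-\varepsilon$ for every member $f$ and every fixed point $z$ of $f\circ f$.

**Proposition 2.7.** *There is an absolute constant $K$ such that*

$$K^{-1}\rho_N\le\rho_T\le K\rho_N$$

*for every holomorphic function $F:\mathcal D\subseteq\mathbb C\to\mathbb C$ and every simple zero $x^*$ of $F$.*

*Proof.* Consider the holomorphic functions $f$ on $U(0,1)$ with $f(0)=f'(0)=0$ for which $f\circ f$ has no nonzero fixed point. They form a normal family by the theorem just quoted. As they vanish at $0$, they are uniformly bounded on $|z|\le1/2$. Schwarz's lemma gives an absolute constant $M$ with $|f(z)|\le M|z|^2$ there.

Normalize $x^*=0$ and $F'(0)=1$. Let $S$ be $N$ or $T$, and suppose that the corresponding method converges from every point of $U(0,R)$, with $R<\infty$. Then $z\mapsto S(Rz)/R$ belongs to the family, so

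$$|S(z)|\le M|z|^2/R\qquad(|z|\le R/2). \tag{2.19}$$

Let $\lambda\in(0,\infty]$ be the radius of the largest disc about $0$ in $\mathcal D$ on which $|F'-1|\le1/4$. With $Q(z)=\int_0^1F'(\tau z)\,d\tau$, we have

$$N(z)=\frac{F'(z)-Q(z)}{F'(z)}\,z,\qquad T(z)=\frac{F'(z)-Q(N(z))}{F'(z)}\,N(z). \tag{2.20}$$

This is the scalar form of [2, Lemma 2.1]. On $U(0,\lambda)$ both fractions have modulus at most $2/3$. Hence $\rho_N,\rho_T\ge\lambda$.

Suppose that $R>2\lambda$. By the maximality of $\lambda$, some $z$ with $|z|=\lambda$ satisfies $|F'(z)-1|=1/4$. For $|u|\le\lambda$, Schwarz's lemma gives $|F'(u)-1|\le|u|/(4\lambda)$, and so $|Q(u)-1|\le1/8$. At the point $z$, both fractions in (2.20) therefore have modulus between $1/10$ and $2/3$. Thus $|S(z)|\ge\lambda/100$, and (2.19) yields $R\le100M\lambda$.

Both radii therefore lie between $\lambda$ and $K\lambda$, where $K=\max\{2,100M\}$. □

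## 3. APPLICATIONS

**Example 3.1** (equality in (2.9)). On $\mathbb R$, let

$$F(x)=x-\tfrac12Lx|x|.$$

This is the usual extremal function for (NM); see [6], [11]. It satisfies (1.4) with $p=1$. For $|x|<r=2/(3L)$, the argument that gave (2.17) shows that

$$|T(x)|\le|N(x)|=\frac{L|x|}{2(1-L|x|)}\,|x|.$$

The fraction is less than $1$ and increases with $|x|$, so both methods converge from $x$. On the other hand, $N(\pm r)=\mp r$ and $T(r)=r$. Thus $\rho_N=\rho_T=r$, and equality holds in (2.9).

**Example 3.2** (the methods cannot be exchanged). Define $t\in(0,1)$ by $t^p/(1-t^p)=\sqrt{(1+p)/p}$. On $\mathbb R$, let

$$F(0)=0,\qquad F'(x)=1-\min\{x_+,t\}^p.$$

Conditions (1.4) and (1.5) hold with $L=L_0=1$. The function $F$ is increasing and concave, so $N(x)\le0$ for all $x$. Since $F$ is the identity on $(-\infty,0]$, (NM) reaches the solution in at most two steps from every starting point.

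However, $T(x)=0$ for $x\le0$, and

$$T(x)=\frac{p}{1+p}\Big(\frac{x^p}{1-x^p}\Big)^2x\qquad(0\le x\le t).$$

In particular $T(t)=t$. Hence $\rho_N=\infty$, while $\rho_T=t<1$.

**Example 3.3** (dimension at least two). We construct a smooth strongly convex function on $\mathbb R^2$ whose gradient $F$ has $\rho_T=\infty$ and $\rho_N\le1$. The construction uses the familiar device of a fast oscillation in one direction, which changes the Hessian by a rank-one matrix while hardly changing the gradient.

Let $v_0,v_1,v_2$ be unit vectors with $\langle v_i,v_{i+1}\rangle=-1/2$, with indices taken modulo $3$. Choose a smooth function $\chi:\mathbb R^2\to[0,1]$ that has compact support in $U(0,1/4)$ and equals $1$ near $0$. For small $\varepsilon>0$, put $F=\nabla\Phi$, where

$$\Phi(x)=\frac{\|x\|^2}{2}+\frac{2\varepsilon^2}{3}\sum_{i=0}^2\chi(x-v_i)\cos\frac{\langle x-v_i,v_{i+1}\rangle}{\varepsilon}.$$

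Then $F(x)=x+O(\varepsilon)$ uniformly on $\mathbb R^2$. Outside the three disjoint discs $B_i=U(v_i,1/4)$ we have $F(x)=x$ and $F'(x)=\mathrm{Id}$, so $N(x)=T(x)=0$ there.

For $x\in B_i$, write $v=v_{i+1}$. Uniformly in $x$,

$$F'(x)=\mathrm{Id}-m(x)\,vv^{\mathsf T}+O(\varepsilon),\qquad |m(x)|\le\tfrac23.$$

Hence $\Phi$ is strongly convex for small $\varepsilon$, and

$$T(x)=\big(\mathrm{Id}-F'(x)^{-1}\big)^2x+O(\varepsilon)=\Big(\frac{m(x)}{1-m(x)}\Big)^2\langle x,v\rangle\,v+O(\varepsilon).$$

Since $\langle x,v\rangle<0$, the point $T(x)$ lies within $O(\varepsilon)$ of the ray $\{-\tau v:\tau\ge0\}$. This ray has distance at least $\sqrt3/2$ from each $v_j$. For small $\varepsilon$, therefore, $T(x)$ lies outside all three discs. So (NTM) reaches $x^*=0$ in at most two steps from every point of the plane.

On the other hand, $F(v_i)=v_i$ and $F'(v_i)=\mathrm{Id}-\frac23v_{i+1}v_{i+1}^{\mathsf T}$ exactly. Thus

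$$N(v_i)=-2\langle v_i,v_{i+1}\rangle v_{i+1}=v_{i+1},$$

and (NM) has a cycle of period three.

Any real Banach space of dimension at least two is the direct sum of a plane and a closed subspace. Let the operator act as $F$ on the plane and as the identity on the subspace. Its derivative is bounded and Lipschitz, hence $p$-Hölder for every $p\in(0,1]$. After the rescaling $x\mapsto\delta F(x/\delta)$ with $\delta$ large, it satisfies (1.4) and (1.5) with any prescribed constants. We still have $\rho_T=\infty$ and $\rho_N<\infty$. So Theorem 2.4 has no analogue in any such space.

**Example 3.4** (explicit constants). For $L=L_0$ we have $w(\theta)=2^{-p}(1-\theta)^{1+p}/(1+p)$. The maximum in (2.2) occurs at $\theta=1/(3+2p)$, which gives

$$C(p,1)=\frac{2\,(1+p)^{1+p}}{p\,(3+2p)^{3/2+p}}.$$

*Comparison table for $L=L_0$*

| $p$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| optimal exponent $2/(3+2p)$ | $4/7$ | $1/2$ | $4/9$ | $2/5$ |
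| constant in (2.8), valid for all radii | $4$ | $2$ | $4/3$ | $1$ |
| best asymptotic constant $C(p,1)$, rounded | $1.181$ | $0.459$ | $0.241$ | $0.143$ |

Thus, for $p=1$, the quotient $(\Psi(\rho)/r)/(\rho/r)^{5/2}$ equals $1$ at $\rho=r$, is at most $1$ for all $\rho\ge r$, and tends to $8/5^{5/2}$.

## CONCLUSION

We have compared the radii on which (NM) and (NTM) actually converge for a given equation. On the real line, under Hölder and center-Hölder conditions, a large radius $\rho_T$ for (NTM) forces a radius of order at least $\rho_T^{2/(3+2p)}$ for (NM), and both the exponent and the asymptotic constant are exact. The non-asymptotic constant in (2.8) is sharp for $p=1$ and $L=L_0$; we do not claim this for other parameters. For holomorphic functions of one variable the two radii are comparable. In two or more real dimensions, (NTM) can terminate from every starting point while (NM) cycles, and Example 3.2, extended by the identity on a complementary subspace, shows that the opposite implication fails there as well.
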